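# The Completion Time of the Distributed Simplex Algorithm on Multi-Agent Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bürger, Notarstefano, Bullo and Allgöwer conjectured that the average completion time of their Distributed Simplex algorithm is proportional to the diameter $D$ of the communication graph. We disprove this conjecture on the problem for which it was posed, the assignment of $N$ agents to $N$ tasks. Let all costs be drawn independently from a fixed distribution on $\{0,\dots,C\}$ that gives $0$ positive probability. On every strongly connected network the expected completion time is then $\Omega(N/\log N)$ and $O(ND)$. On networks of bounded diameter the conjecture also fails for every continuous cost distribution. Finally, we determine the worst case on each individual network. For polynomially bounded integer costs, the time until all agents hold an optimal assignment is $N$ times the mean distance between agents, up to a factor $O(\log N)$. The results concern synchronous rounds and the standard linear program, with the agent constraints listed first.

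*Key words:* Distributed Simplex, Multi-Agent Task Assignment, Time Complexity, Average-Case Analysis, Degeneracy.

## 1 Introduction

A network of agents can solve a linear program exactly while storing and transmitting very little. In Constraints Consensus [11] and in the Distributed Simplex algorithm [4], each agent keeps one candidate basis and re-optimizes it against its own data and the bases of its neighbors. These methods need no coordinator and terminate in finite time. Their convergence proofs count bases, however, and so say little about the number of communication rounds.

This number matters most for the multi-agent assignment problem, where there are exponentially many bases. Round bounds are known for the distributed auction algorithm [14] and the distributed Hungarian method [5]. For the Distributed Simplex, Bürger, Notarstefano, Bullo and Allgöwer simulated random assignment problems and conjectured an average completion time proportional to the network diameter [4, Conjecture 6.2]. If that were true, a well-connected team of any size could negotiate an optimal assignment in a few exchanges. We know of no published analysis of this question.

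We make three contributions. The main one settles the conjecture for independent, identically distributed costs in $\{0,\dots,C\}$ with an atom at $0$. On every network, with high probability, no agent holds even a feasible assignment during the first $\Omega(N/\log N)$ rounds. Conversely, all agents reach the same lexicographically optimal basis in $O(ND)$ expected rounds. On networks of polylogarithmic diameter, the average completion time is therefore $N$ up to logarithmic factors.

Second, we show that the conjecture fails without ties as well. The lower bound is $\log^*N-O(1)$ for independent costs from any continuous distribution. It is $\Omega(\sqrt{N/\log N})$ for robots in one square that must reach random targets in an adjacent square.

Third, on every fixed strongly connected digraph, we determine the worst-case time to optimality for polynomially bounded integer costs, up to one logarithm. It is governed by $N$ times the mean distance.

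Several of our tools come from the centralized simplex method. The bases that occur are the strongly feasible trees of Cunningham [6] and of Barr, Glover and Klingman [3], whose connection with lexicographic rules is due to Orlin [12]. Polynomial pivot bounds for particular entering rules on such trees appear in [1], [8], [12]. Eliminating columns through geometric decrease of an optimality gap follows [10], [12], [13], and our final propagation step is Cunningham's argument against stalling [7]. These works follow a single sequence of pivots, whereas here many bases evolve at once and are repeatedly merged. Our lower bounds are specific to the Distributed Simplex. For example, other methods find maximum cardinality bipartite matchings in a sublinear number of streaming passes [2].

Section 2 recalls the problem and the conjecture, and Section 3 fixes the algorithm. Section 4 identifies quantities that never increase when bases are merged. Section 5 contains the average-case results, and Section 6 treats the worst case on a given network.

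## 2 The Multi-Agent Assignment and the Diameter Conjecture

There are $N$ agents and $N$ tasks. Agent $i$ can perform task $\kappa$, at cost $c_{i\kappa}$, if $(i,\kappa)$ is an edge of the *assignment graph*. The problem is

$$
\min_{x\ge 0}\ \sum_{(i,\kappa)} c_{i\kappa}x_{i\kappa}
\quad\text{s.t.}\quad
\sum_\kappa x_{i\kappa}=1\ \ \forall i,\qquad
\sum_i x_{i\kappa}=1\ \ \forall \kappa .
\tag{1}
$$

Agent $i$ initially knows only the set $\mathbb P^{[i]}$ of its own columns $(i,\kappa)$. The agents communicate in synchronous rounds over a strongly connected digraph $\mathcal G_c$. Its diameter and mean distance are

$$
D=\max_{i,j}\operatorname{dist}(i,j),\qquad \bar D=\frac1{N^2}\sum_{i,j}\operatorname{dist}(i,j).
$$

Conjecture 6.2 of [4] asserts that the Distributed Simplex takes $O(D)$ rounds on average. We read the constant as independent of $N$, in line with the first experiment of [4], which varies $N$. The costs in [4] are integers, and that experiment draws them from $[0,20]$.

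## 3 Distributed Simplex Set-Up

*Columns as arcs.* We order the constraints as in (1), agents first, and delete the last one, which is redundant. This leaves the $2N-1$ rows of [4, Table I]. Task $N$ is called the *root* and is denoted by $\rho$. A *real* column $(i,\kappa)$ is an arc $i\to\kappa$. The big-M initialization adds *artificial* columns of cost $M$, namely an arc $i\to\rho$ for each agent and an arc $\rho\to\kappa$ for each task $\kappa\ne\rho$.

A solution is then a flow in which every agent sends one unit and every task other than $\rho$ receives one unit. A basis is a spanning tree on the $2N$ nodes. If $|c_{i\kappa}|\le C$, we take $M>2NC$. A reduced cost is a signed sum around a cycle of at most $2N$ arcs, so the run of the algorithm is the same for all such $M$.

*Degeneracy.* A basis $\mathbb B$ is *lex-feasible* if every row of $[A_B^{-1}b,\ A_B^{-1}]$ has a positive first nonzero entry. Number the columns in increasing lexicographic order of their data $[c_e,A_e^T]$. The algorithm minimizes the perturbed costs

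$$
\hat c_e=c_e+\delta^{\operatorname{rank}(e)},
$$

where $\delta\in(0,1/2)$ is sufficiently small. No nonbasic column has zero reduced cost under $\hat c$. Every column set $\mathbb G$ that contains a lex-feasible basis has a unique optimal lex-feasible basis [4], [9], denoted by $\operatorname{opt}(\mathbb G)$.

A *truncation* of $\hat c$ keeps only the terms $\delta^j$ with $j\le J$, for some $J\ge0$. Both $c$ and $\hat c$ are truncations. For small $\delta$, truncating a reduced cost either preserves its sign or makes it zero. Hence $\operatorname{opt}(\mathbb G)$ is optimal for every truncation.

*Algorithm.* Every agent starts from the artificial basis and computes

$$
\mathbb B^{[i]}(t+1)=\operatorname{opt}\Big(\mathbb P^{[i]}\cup\mathbb B^{[i]}(t)\cup\bigcup_{j\to i}\mathbb B^{[j]}(t)\Big),
\tag{2}
$$

where $j$ ranges over the in-neighbors of $i$. We call the argument of $\operatorname{opt}$ the *pool* of the update.

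**Assumption 3.1 (Real Basis).** *The real columns contain a lex-feasible basis.*

We make this assumption throughout. It holds for complete assignment graphs: by Lemma 4.1 below, one can take any assignment and add the unused real arcs into $\rho$. Let $\mathbb B^*$ be the optimal lex-feasible basis of the real columns. Since $M>2NC$, every artificial column has positive reduced cost at $\mathbb B^*$.

**Definition 3.2 (Completion Times).** *Let $T_{\rm feas}$ be the first time at which the flow of some agent's basis uses no artificial column. Let $T_{\rm opt}$ be the first time at which every agent's basis gives an optimal assignment. The completion time $T$ is the first time at which every agent holds $\mathbb B^*$.*

Thus $T_{\rm feas}\le T_{\rm opt}\le T$.

## 4 Lex-Feasible Bases and Their Labels

All trees are rooted at $\rho$.

**Lemma 4.1 (Tree Structure; cf. [3], [6], [12]).** *A feasible basis is lex-feasible if and only if every arc directed away from the root carries flow. In such a basis, the parent arc of each task $\kappa\neq\rho$ carries its unit of flow, and each agent has at most two columns.*

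PROOF. Let $S$ be the set of nodes below a tree arc. Let $\chi$ equal $+1$ on the agents of $S$, $-1$ on its tasks, and $0$ elsewhere. The row of $A_B^{-1}$ belonging to the arc is $\chi$ if the arc points toward the root, and $-\chi$ otherwise.

If the arc carries no flow, $S$ has as many agents as tasks, so it contains an agent. Agent rows come first, so the first nonzero entry of $\chi$ is positive. This proves the equivalence.

The parent arc of a task points away from the root, and so does each child arc of an agent. These arcs carry one unit each, so an agent has at most one child. □

A task is *free* if its parent arc is its artificial column.

By Lemma 4.1, one additional unit can be sent along the tree from any node $r$ to $\rho$ without making a flow negative. Call the resulting flow $x^r$. In particular, $x^\rho$ is the basic solution. If $r\ne\rho$ is a task, then $x^r$ leaves $r$ unserved and moves each agent on the tree path from $r$ to its parent task.

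For a cost vector $\gamma$, define the *labels* and *potentials*

$$
F_r(\mathbb B)=\gamma^Tx^r,\qquad \pi_r=F_r-F_\rho .
$$

The reduced cost of an arc $e$ from $r$ to $r'$ is $\gamma_e+F_{r'}-F_r$. The next lemma shows that all labels behave as in a minimum consensus.

**Lemma 4.2 (Label Consensus).** *Let $\gamma$ be a truncation of $\hat c$.*

*(i) If $t'\ge t+\operatorname{dist}(i,j)$, then $F_r(\mathbb B^{[j]}(t'))\le F_r(\mathbb B^{[i]}(t))$ for all nodes $r$.*

*(ii) Fix an agent $o$, write $F_r(t)=F_r(\mathbb B^{[o]}(t))$, and put $\ell_i=\operatorname{dist}(o,i)+\operatorname{dist}(i,o)+1$. Then*

$$
F_r(t+1)\le F_r(t),\qquad F_i(t+\ell_i)\le\gamma_{i\kappa}+F_\kappa(t)
\tag{3}
$$

*for all nodes $r$ and all real columns $(i,\kappa)$.*

PROOF. Let $\mathbb B'=\operatorname{opt}(\mathbb G)$. All columns of $\mathbb G$ have nonnegative reduced cost at $\mathbb B'$, and $x^r(\mathbb B')$ is nonnegative and supported on $\mathbb B'$. So $x^r(\mathbb B')$ is a cheapest flow on $\mathbb G$ for its right-hand side. Therefore $F_r(\mathbb B')\le F_r(\mathbb B)$ for every lex-feasible $\mathbb B\subseteq\mathbb G$. With (2), this gives (i).

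At time $t+\operatorname{dist}(o,i)+1$, the basis of agent $i$ satisfies $F_i\le\gamma_{i\kappa}+F_\kappa$, because its pool contains $(i,\kappa)$. Applying (i) from $o$ to $i$ and back gives (ii). □

We state the consequences of (3) for an arbitrary sequence of bases, because we will also apply them to subtrees.

**Proposition 4.3 (Contraction).** *Let $\gamma$ be a cost vector on the real columns and possibly some artificial ones. Let $\mathbb B^*$ be a lex-feasible basis of real columns at which all reduced costs $\sigma_e$ are nonnegative. Let lex-feasible bases $\mathbb B(t)$ of these columns satisfy (3) for some positive integers $\ell_i$. Put $L=\sum_i\ell_i$ and*

$$
\eta_r(t)=F_r(t)-F_r(\mathbb B^*),\qquad \eta(t)=\max_r\eta_r(t).
$$

*(i) For all $t,u\ge0$, $\ \eta(t+u)\le 2L\,e^{-u/(2L)}\eta(t)$.*

*(ii) If $\sigma_e>0$ for all $e\notin\mathbb B^*$, then $\eta(t)=0$ implies $\mathbb B(t)=\mathbb B^*$, and this occurs within $O(N^2L\log L)$ steps.*

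PROOF. Pricing the flow $x^r(\mathbb B(t))$ with the reduced costs of $\mathbb B^*$ gives

$$
\eta_r(t)=\sum_e\sigma_e\,x^r_e(\mathbb B(t))\ \ge 0 .
\tag{4}
$$

Let $\nu_i(t)=\max\{0,\max_\kappa(F_i(t)-\gamma_{i\kappa}-F_\kappa(t))\}$. The flow $x^r(\mathbb B^*)$ uses only real columns, and each agent sends at most two units in it. Pricing this flow with the reduced costs of $\mathbb B(t)$ gives $\eta(t)\le2\sum_i\nu_i(t)$.

Consider

$$
\Psi(t)=\sum_{i=1}^N\ \sum_{u=0}^{\ell_i-1}\eta_i(t+u).
$$

By (3), $\Psi(t)\le L\eta(t)$ and

$$
\Psi(t)-\Psi(t+1)=\sum_i\big(F_i(t)-F_i(t+\ell_i)\big)\ge\sum_i\nu_i(t)\ge\tfrac12\eta(t).
$$

Hence $\Psi(t+1)\le(1-\frac1{2L})\Psi(t)$ and $\eta(t)\le2\Psi(t)$. This proves (i).

For (ii), let $\sigma$ be the largest $\sigma_e$ with $e\in\mathbb B(t)$. Each tree arc carries at least one unit in some $x^r$, and at most two units in every $x^r$. If $\mathbb B(t)\ne\mathbb B^*$, then (4) gives $0<\sigma\le\eta(t)<4N\sigma$.

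By (i), $\eta$ is below $\sigma$ after $\lceil2L\ln(8NL)\rceil$ further steps, and it stays there. The column attaining $\sigma$ then never occurs again. There are at most $N^2+2N$ columns, and $L\ge N$, so (ii) follows. □

Averaging over $o$ shows that some agent $o$ has

$$
L\le N+2N\bar D\le4N\bar D
\tag{5}
$$

in Lemma 4.2. The labels of this agent reach all others within $L$ rounds. Taking $\gamma=\hat c$ gives a bound that we will use on unlikely inputs.

**Corollary 4.4.** *For arbitrary real costs, $T=O(N^3\bar D\log N)$.* □

## 5 The Average Completion Time

The assignment graph is complete throughout this section. The following is our main result.

**Theorem 5.1 (Average Completion Time).** *Let the costs be independent and identically distributed on $\{0,\dots,C\}$, where $C\geq1$, with $p=\Pr(c_{i\kappa}=0)>0$. On every strongly connected digraph with $N$ agents:*

*(i) with probability at least $1-1/N$,*

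$$
T_{\rm feas}\ \ge\ \frac{N-1}{1+\lceil 3p^{-1}\ln N\rceil}\,;
$$

*(ii) $\mathbb E\,T=O(ND)$, with a constant that depends only on $C$ and $p$.*

In particular, $\mathbb E\,T/D\to\infty$ on every sequence of networks with $D=o(N/\log N)$, so Conjecture 6.2 of [4] is false. On networks of bounded diameter the two bounds differ by a factor $O(\log N)$.

### 5.1 Lower Bound

An agent can put only two of its columns into a basis, and agents tend to choose the same tasks. Say that agent $i$ *prefers* $\kappa'$ to $\kappa$ if $c_{i\kappa'}<c_{i\kappa}$, or if these costs are equal and $\kappa'<\kappa$.

Let $M_\kappa$ be the perturbed cost of the artificial column of $\kappa$. Artificial columns have the last ranks. Of two equally expensive columns of one agent, the one with the smaller task index has the later rank. Thus, for non-root tasks, $i$ prefers $\kappa'$ to $\kappa$ exactly when

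$$
\hat c_{i\kappa'}-M_{\kappa'}<\hat c_{i\kappa}-M_\kappa .
\tag{6}
$$

**Lemma 5.2 (Untouched Tasks).** *Let $U_0\supseteq U_1\supseteq\cdots$ be sets of non-root tasks. Suppose that, whenever $U_{t+1}\neq\emptyset$, every agent prefers some two tasks of $U_t$ to all tasks of $U_{t+1}$. Then no basis at time $t$ contains a real column into $U_t$. In particular, $U_t\neq\emptyset$ implies $T_{\rm feas}>t$.*

PROOF. The claim holds at $t=0$. Assume it at time $t$, and suppose that $\mathbb B^{[i]}(t+1)$ contains a real column into some $\kappa\in U_{t+1}$. The only real columns into $U_t$ in the pool are those of agent $i$, so this column is $(i,\kappa)$.

Agent $i$ prefers two tasks of $U_t$ to $\kappa$. By Lemma 4.1, its column to one of them, say $\kappa'$, is nonbasic. Hence $\kappa'$ is free and $\pi_{\kappa'}=-M_{\kappa'}$. The artificial column of $\kappa$ belongs to $\mathbb B^{[i]}(t)$, and hence to the pool, so $\pi_\kappa\ge-M_\kappa$. Therefore

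$$
\hat c_{i\kappa}-M_\kappa\le\hat c_{i\kappa}+\pi_\kappa=\pi_i\le\hat c_{i\kappa'}-M_{\kappa'},
$$

which contradicts (6). □

PROOF OF THEOREM 5.1(i). Put $\beta=1+\lceil3p^{-1}\ln N\rceil$ and divide the non-root tasks into consecutive blocks of length $\beta$. A given agent has fewer than two zero costs in a given full block with probability at most $\beta(1-p)^{\beta-1}$. This happens for some agent and some full block with probability at most $N^2e^{-p(\beta-1)}\le1/N$.

Otherwise Lemma 5.2 applies to $U_t=\{\kappa: t\beta<\kappa<N\}$, which is nonempty for $t<(N-1)/\beta$. □

### 5.2 Upper Bound

An optimal assignment is easy to find in this model. The difficulty is agreement, since the perturbation has order $N^2$ separate scales. We show that all scales belonging to one agent are resolved in $O(D)$ rounds.

PROOF OF THEOREM 5.1(ii). By Corollary 4.4 we may assume that $N$ is large. A *pass* consists of $2D+1$ rounds. By Lemma 4.2, one pass carries an upper bound on a label from any agent to all agents. At any fixed agent, it also makes the new $F_i$ at most $\gamma_{i\kappa}$ plus the old $F_\kappa$.

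*Step 1: the greedy assignment.* Renumber the agents in reverse order. The zero-cost columns then have the first ranks, beginning with those of agent 1, followed by those of agent 2, and so on. Among the zero-cost columns of one agent, $\hat c$ increases with the task index and is largest at the root.

Let $R_1$ be the set of all tasks. Define $j_k$ as the smallest task in $R_k$ with $c_{kj_k}=0$, and put $R_{k+1}=R_k\setminus\{j_k\}$. Let $Z_k$ be the graph of zero-cost edges between the agents $k+1,\dots,N$ and the tasks $R_{k+1}$. Set

$$
s=\lceil3p^{-1}\ln N\rceil,\qquad h=\lceil8s/p\rceil,\qquad K=N-h .
$$

We work on the event that

* every $s$ agents and $s$ tasks span a zero-cost edge, and
* $Z_0,\dots,Z_K$ have minimum degree greater than $s$.

The degree condition on $Z_{k-1}$ ensures that $j_k$ exists and is not the root.

The first condition fails with probability at most $N^{2s}e^{-ps^2}\le N^{-s}$. The set $R_{k+1}$ depends only on the costs of the first $k$ agents. Given those costs, each degree in $Z_k$ is binomial with mean at least $8s$. By the Chernoff bound, it is at most $s$ with probability at most $e^{-3s}\le N^{-9}$. The event therefore fails with probability $O(N^{-3})$. By Corollary 4.4, failure contributes $O(D\log N)$ to $\mathbb E\,T$.

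For $S\subseteq R_{k+1}$, let $\Gamma_k(S)$ be its set of neighbors in $Z_k$. On our event,

$$
\begin{aligned}
S\ne\emptyset&\ \Rightarrow\ |\Gamma_k(S)|>s,\\
|S|\ge s&\ \Rightarrow\ |\Gamma_k(S)|>N-k-s,\\
|S|>N-k-s&\ \Rightarrow\ |\Gamma_k(S)|=N-k.
\end{aligned}
\tag{7}
$$

Let $c^{(k)}$ be the truncation that perturbs only the zero-cost columns of agents $1,\dots,k$, and put $v_k=\sum_{l\le k}\hat c_{lj_l}$. For every task $r$ and every lex-feasible basis, the following holds:

> (G) Under $c^{(k)}$ we have $F_r\ge v_k$. Equality holds if and only if $x^r$ uses only zero-cost columns and assigns $l$ to $j_l$ for all $l\le k$.

Indeed, a column of positive cost contributes at least $1>v_k$. If $x^r$ uses no such column, the first agent $l\le k$ that deviates from $j_l$ takes a later task of $R_l$. That column alone costs more than $\sum_{l\le l'\le k}\hat c_{l'j_{l'}}$.

Let $H_k$ be the statement that, under $c^{(k)}$, the basis of every agent has $F_r=v_k$ for all $r\in R_{k+1}$. Once true, it stays true by (3) and (G).

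*Step 2: $H_0$ holds after $O(NC)$ passes.* Use the costs $c=c^{(0)}$ with $M=2NC+1$, and follow the basis of one agent. Let $\lambda$ be its current smallest task label. Keeping $\lambda$ fixed, let $S$ be the growing set of tasks whose label is at most $\lambda$.

After one pass, each agent of $\Gamma_0(S)$ has label at most $\lambda$. So does the task to which it sends its unit, since costs are nonnegative. These tasks are distinct, except that several agents may send their unit to the root. If $q\ge1$ of them do, then at least $q-1$ tasks are free, and each has label $F_\rho-M\le\lambda$. In all cases the new set has at least $|\Gamma_0(S)|$ elements. By (7), all agents and all tasks have label at most $\lambda$ after three passes.

At that moment there are three cases.

* Some task is free. Its label is at most $\lambda-M$.
* No task is free and $F_\rho>0$. Some agent uses an arc of cost at least 1, so its task has label at most $\lambda-1$. Moreover, $F_\rho\le NC+M$.
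* $F_\rho=0$.

Now repeat the argument with the new smallest task label. This label is nonnegative, non-increasing, and initially below $2NM$. So the first case occurs at most $2N$ times, and the second at most $NC+M+1$ times. Once $F_\rho=0$, four more passes give $H_0$.

*Step 3: for $1\le k\le K$, $H_k$ holds four passes after $H_{k-1}$.* Use $c^{(k)}$ and follow the basis of agent $k$. We first show that

$$
S=\{r\in R_{k+1}:F_r=v_k\}
$$

is nonempty. By $H_{k-1}$ and (G), $x^\rho$ is an assignment of zero-cost columns that gives $j_l$ to each agent $l<k$. Let $\mu\in R_k$ be the task that it gives to $k$. If $\mu=j_k$, then $\rho\in S$.

Otherwise $\mu>j_k$. The column $(k,\mu)$ is basic and $(k,j_k)$ is in the pool, so

$$
F_\mu\le F_{j_k}+\hat c_{kj_k}-\hat c_{k\mu}<F_{j_k}.
\tag{8}
$$

The tree path from $j_k$ to $\rho$ is the difference between $x^{j_k}$ and $x^\rho$. By $H_{k-1}$, it consists of zero-cost columns and meets no agent $l<k$.

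It does not meet agent $k$ either. If it did, it would arrive there from $\mu$, and its part before $\mu$ would involve only agents after $k$. That part has cost zero under $c^{(k)}$, so $F_\mu=F_{j_k}$, contrary to (8).

Thus $x^{j_k}$ keeps agent $k$ on $\mu$, and $F_{j_k}=v_{k-1}+\hat c_{k\mu}$. Now (8) gives $F_\mu\le v_k$, so $\mu\in S$.

Next we show that $S$ grows. After one pass, every agent of $\Gamma_k(S)$ has label at most $v_k$, and so does the task currently assigned to it. These tasks are distinct and lie in $R_k$, by $H_{k-1}$. None of them is $j_k$, because $x^{j_k}$ leaves $j_k$ unserved and (G) gives $F_{j_k}>v_k$. So the new set has at least $|\Gamma_k(S)|$ elements, however the assignment has changed in the meantime.

By (7), $S=R_{k+1}$ after three passes. A fourth pass gives $H_k$.

*Step 4: the last $h$ agents.* Assume $H_K$, use $\hat c$, and follow the basis of one agent. By (G), tree paths that start in $R_{K+1}$ meet none of the first $K$ agents. The basic columns of the last $h$ agents therefore form a spanning tree on these agents and $R_{K+1}$. By Lemma 4.1, this tree is a lex-feasible basis of that $h\times h$ subproblem.

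Its labels differ from those of the full tree by the constant $v_K$. Sampled once per pass, they satisfy (3) with all $\ell_i=1$. By Proposition 4.3(ii), the subtree is optimal after $O(h^3\log h)=o(N)$ passes.

The assignment of $\mathbb B^*$ is optimal for $c^{(K)}$, so it also begins with $j_1,\dots,j_K$. Consequently the observed basis now gives the unique $\hat c$-optimal assignment, and it continues to do so.

*Step 5: the tree.* The label $F_\rho$ now has its final value. Suppose that the parent $\kappa$ of agent $i$ in $\mathbb B^*$ has its final label. One pass later,

$$
F_i\le\hat c_{i\kappa}+F_\kappa(\mathbb B^*)=F_i(\mathbb B^*),
$$

so agent $i$ has its final label. So does its task, because their arc belongs to both trees. All labels are therefore final after at most $N$ passes. One more pass makes them final at every agent, and (4) shows that every agent then holds $\mathbb B^*$.

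Steps 2–5 take $O(N)$ passes in total. □

### 5.3 Discussion: Costs Without Ties

For uniform costs on $\{0,\dots,20\}$, the bound in Theorem 5.1(i) exceeds one round only when $N$ is in the hundreds. It is therefore compatible with small simulations. Its proof uses the common tie-breaking order, but removing ties does not restore the conjecture. Below, $\log^*$ denotes the iterated logarithm.

**Theorem 5.3 (Continuous Costs).** *On every communication graph, each of the following holds with probability tending to one as $N\to\infty$.*

*(i) If the costs are independent with a common continuous distribution, then $T_{\rm feas}\ge\log^*N-O(1)$.*

*(ii) Let the agents lie anywhere in $[-1,0]\times[0,1]$, let the tasks be independent uniform points of $[0,1]^2$, and let the costs be Euclidean distances. Then $T_{\rm feas}\ge\frac12\lfloor\sqrt{N/(4\ln N)}\rfloor$.*

PROOF. (i) Let $U_0$ contain all non-root tasks, and obtain $U_{t+1}$ by deleting every agent's two favorite tasks from $U_t$. The favorites revealed before stage $t$ lie outside $U_t$, and they are unchanged if an agent's costs on $U_t$ are permuted. Conditionally on them, the agents' orders on $U_t$ are therefore independent and uniform.

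Write $n=|U_t|\ge4$ and $\lambda_t=N/n$. A task survives with probability $(1-2/n)^N$. Two given tasks both survive with probability

$$
\Big(\frac{(n-2)(n-3)}{n(n-1)}\Big)^N\le(1-2/n)^{2N}.
$$

So the variance of $|U_{t+1}|$ is at most its mean, and the mean is at least $ne^{-4\lambda_t}\ge Ne^{-5\lambda_t}$. While $\lambda_t\le(\ln N)/10$, Chebyshev's inequality gives

$$
\lambda_{t+1}\le2e^{5\lambda_t}\le e^{6\lambda_t},
$$

except with probability at most $4/\sqrt N$. Since $\lambda_t\ge1$, this implies $12\lambda_{t+1}\le e^{12\lambda_t}$. As $\lambda_0\le2$, the sets remain nonempty for $\log^*N-O(1)$ stages with probability tending to one. Lemma 5.2 gives the claim.

(ii) Put $q=\lfloor\sqrt{N/(4\ln N)}\rfloor$ and divide the unit square into $q^2$ equal cells. Every cell contains two non-root tasks, except with probability at most $q^2N(1-q^{-2})^{N-2}=o(1)$.

Let $U_t$ contain the non-root tasks with abscissa at least $2t/q$. This set is nonempty while $2t<q$. Consider an agent at distance $a$ from the vertical line with abscissa $2t/q$. The cell just beyond this line, at the height of the agent, contains two tasks within distance $a+\sqrt2/q$. Every task of $U_{t+1}$ is at distance at least $a+2/q$. Lemma 5.2 applies. □

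## 6 The Worst Case on a Given Network

We now fix the communication graph and let the assignment problem vary. The assignment graph need not be complete.

**Theorem 6.1 (Worst-Case Time).** *Let $\mathcal G_c$ be any strongly connected digraph with $N\ge8$ agents.*

*(i) Every instance that satisfies Assumption 3.1 and has integer costs $|c_{i\kappa}|\le C$, where $C\ge1$, has $T_{\rm opt}=O(N\bar D\log(NC))$.*

*(ii) Some such instance, with costs in $\{0,\dots,4N\}$, has $T_{\rm opt}\ge N\bar D/13$.*

PROOF. (i) Apply Proposition 4.3(i) with $\gamma=c$ and $M=2NC+1$, at an agent satisfying (5). The gap $\eta$ is an integer, and $\eta(0)=O(N^2C)$. It therefore vanishes after $O(L\log(LNC))$ rounds, where $L\le4N\bar D\le4N^2$.

After $L$ more rounds, every agent has the optimal value of $F_\rho$. Artificial columns have positive reduced cost at $\mathbb B^*$, so they carry no flow in these solutions.

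(ii) We build an instance in which almost all agents must act one after another, in an order that we may choose.

*The instance.* Choose two agents $g_1,g_2$, called *gates*. For $j=1$ and then $j=2$, choose the two unused agents $z_{j1},z_{j2}$ with the largest distance to $g_j$. These are the *sentinels* of $g_j$. Order the remaining $m=N-6$ agents as $a_1,\dots,a_m$. By construction,

$$
\operatorname{dist}(a_k,g_j)\le\operatorname{dist}(z_{jl},g_j)\quad\text{for all }j,k,l.
\tag{9}
$$

The tasks are $u_0=\rho$, $u_1,\dots,u_m$, a *hub* $f$, and four tasks $y_{jl}$. The real columns are listed below.

| Columns | Cost |
|---|---|
| home columns $(a_k,u_k)$ | $0$ |
| $(a_k,f)$ | $3$ |
| keys $e_k=(a_k,u_{k-1})$ for $k\le m$, and $e_{m+1}=(g_2,u_m)$ | $4$ |
| $(g_j,y_{jl})$ and $(z_{jl},y_{jl})$ | $0$ |
| $(g_j,f)$ | $1$ |
| exits $(i,\rho)$ for all agents $i\neq a_1$ | $4N$ |

The keys, the column $(g_1,f)$ and the columns $(z_{jl},y_{jl})$ form an assignment of cost $4m+5<4N$. Together with the exits they form a lex-feasible basis, so Assumption 3.1 holds.

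An assignment without $e_{m+1}$ must give $u_m$ to $a_m$, then $u_{m-1}$ to $a_{m-1}$, and so on. It therefore uses an exit. Hence every optimal assignment contains $e_{m+1}$.

We first study the run with $e_{m+1}$ deleted. Potentials refer to the unperturbed costs.

*Claim A. If a pool contains the home column of $a_k$, the resulting basis assigns $a_k$ to $u_k$. Otherwise the pool contains no real column of $a_k$.*

We use induction on time. The second statement follows from the claim for the preceding round.

For the first statement, call $a_k$ *known* if its home column is in the pool. In the previous basis of the updating agent, each $a_k$ is either at home or on its artificial column. In the latter case $u_k$ is free, because no key carries flow. Replacing such pairs of artificial columns by home columns gives a feasible flow $x_0$ on the pool in which all known agents are at home.

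Suppose that the optimal flow $x$ does not place all known agents at home, and take the largest offending index $k$. Then $x$ serves $u_k$ by its artificial column. Decompose $x-x_0$ into simple cycles that agree with it in sign. Each has cost at most zero, since $x$ is optimal.

One of these cycles starts with $\rho\to u_k$, at cost $M$. It then traverses the home column of $a_k$ backward and leaves $a_k$ on an arc of cost at least 3. The cycle visits $\rho$ only once, so it traverses no arc into $\rho$ backward, and at most one artificial arc out of $\rho$ backward. Its other backward arcs carry flow in $x_0$, so they have cost zero, apart from at most two columns $(g_j,f)$. The cycle thus costs at least $M+3-M-2>0$. This contradiction proves Claim A.

Call a pool *informed* if it contains all $m$ home columns.

*Claim B. An uninformed pool produces a basis that contains no column $(g_j,f)$ and in which $f$ is free.*

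By Claim A, every basis in an uninformed pool is initial or came from an uninformed pool. By induction, the pool contains the artificial column of $f$, and it contains $(g_j,f)$ only if $g_j$ is the updating agent.

Suppose that $g_j$ is updating. By Claim A, home columns advance one edge per round and are never dropped. As one of them has not yet arrived, (9) shows that no real column of a sentinel of $g_j$ has arrived either.

If $(g_j,f)$ were basic, Lemma 4.1 would leave one of $y_{j1},y_{j2}$ free. This gives $\pi_{g_j}\le-M$, whereas $\pi_{g_j}=1+\pi_f\ge1-M$. So $(g_j,f)$ is nonbasic. No $a_k$ serves $f$, by Claim A, and Claim B follows.

*Claim C. Let $2\le k\le m+1$, and let $a$ be the owner of $e_k$. If the basis of $a$ at a time $t\ge1$ does not contain $e_{k-1}$, then $e_k$ has positive reduced cost there.*

The hub column and the exit of $a$ are in its pool, so $\pi_a\le\min\{3+\pi_f,4N\}$.

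If $a_{k-1}$ is known, it is at home, and its parent arc is its hub column, exit or artificial column. Thus

$$
\pi_{u_{k-1}}=\pi_{a_{k-1}}\in\{3+\pi_f,\ 4N,\ M\},
$$

and the reduced cost $4+\pi_{u_{k-1}}-\pi_a$ is at least 4.

If $a_{k-1}$ is not known, Claims A and B show that $u_{k-1}$ and $f$ are both free. The reduced cost is then at least 1. This proves Claim C.

*The delay.* Let $\tau_k$ be the first time at which $e_k$ occurs in a basis. This first occurrence is at its owner, so Claim C gives

$$
\tau_k\ge\tau_{k-1}+\operatorname{dist}(a_{k-1},a_k),\qquad 2\le k\le m.
$$

Claim C for $k=m+1$ shows that restoring $e_{m+1}$ changes nothing before time $\tau_m$. Hence

$$
T_{\rm opt}\ge\sum_{k=2}^m\operatorname{dist}(a_{k-1},a_k).
$$

The average of this sum over all orders of the $m$ agents is

$$
\frac1m\sum_{k,l}\operatorname{dist}(a_k,a_l)\ \ge\ \frac1N\big(N^2\bar D-12ND\big)=N\bar D-12D .
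$$

Choose an order that attains at least the average. We also have $T_{\rm opt}\ge D$, because every agent must receive a real column from every other agent. Together these bounds give $13\,T_{\rm opt}\ge N\bar D$. □

For example, with polynomially bounded integer costs, the worst-case time is $N$ on a complete graph, $N^{3/2}$ on a square grid and $N^2$ on a cycle, each up to a factor $O(\log N)$.

**Remark 6.2 (Time-Varying Graphs).** Lemma 5.2 does not use the communication graph, so Theorems 5.1(i) and 5.3 hold for every sequence of digraphs. Lemma 4.2 uses distances only as upper bounds on delivery times. If the digraph is strongly connected in every round, these times are below $N$, and the proof of Theorem 6.1(i) gives $T_{\rm opt}=O(N^2\log(NC))$. For comparison, the distributed Hungarian method has an $O(N^3)$ bound in this model [5], which also covers real costs and agreement among tied optima. □

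## 7 Conclusions

The average completion time of the Distributed Simplex is not proportional to the network diameter. For the random integer costs of Theorem 5.1, it is $\Omega(N/\log N)$ and $O(ND)$ on every strongly connected network. For polynomially bounded integer costs, the worst-case time to optimality on each network is $N\bar D$, up to a logarithmic factor.

Two questions remain open. We do not know whether the factor $D$ is needed on average, so our results do not decide whether the average time on a cycle is linear. For independent continuous costs, we have shown that the time is unbounded on networks of bounded diameter, but have not determined its order.
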